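# Ensembles of Path Experts under the Exact-Match Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ensembles of structured prediction experts when an output counts as correct only if all of its $l$ substructures are correct. With $p$ experts, the best path expert for this loss is NP-hard to approximate within any constant factor below $p-1$, and position-wise voting loses a factor of 2. We show that the best path expert can nevertheless be matched up to a factor $1+\epsilon$ in polynomial time, for every fixed $\epsilon>0$. The running time per round and the additive term of our on-line algorithm are $(lp)^{O(1/\sqrt\epsilon)}$. The algorithm is based on a packing inequality for Christoffel functions. The same inequality determines the power of votes that consult $r$ positions at a time: their optimal factor is $1+\Theta(1/r^2)$. We also give batch guarantees and show, under a standard assumption, that the factor 1 cannot be attained efficiently.

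## 1. Introduction

Structured predictors often err in different parts of their outputs, so a good ensemble may need to take different parts from different experts. Cortes, Kuznetsov & Mohri (2014) formalized this idea with *path experts*, which assign one of $p$ given experts to each of $l$ positions. For losses that are sums over positions, they gave efficient algorithms that compete with the best of the $p^l$ path experts. Their randomized rule $\mathcal H_{\rm Rand}$ samples a path expert. Their rule $\mathcal H_{\rm MVote}$ takes a weighted vote at each position and has at most twice the Hamming loss of $\mathcal H_{\rm Rand}$.

Take their motivating task, pronunciation modeling. Such a model is commonly scored by the fraction of words that it transcribes entirely correctly. Patching experts together is especially attractive under this *exact-match loss*, since a path expert can be right on a word that every original expert gets wrong. This raises the question studied here: *can an efficient ensemble get whole outputs right almost as often as the best path expert?*

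The randomized weighted-majority algorithm (Littlestone & Warmuth, 1994) does so with one weight per path, but its efficient implementation (Takimoto & Warmuth, 2003) requires an additive loss. Cortes et al. (2015) treat certain non-additive losses, with efficiency guarantees that need assumptions on the experts' outputs. Cortes et al. (2019) remove these assumptions for gains based on pattern counts. Their construction is exponential in the pattern length, however, and an exact match is a pattern of length $l$. The best efficient guarantee that we know how to obtain from standard methods is a factor $2+\epsilon$, recalled in Section 2. We are not aware of an earlier study of the question.

We answer it with an approximation scheme. For every $\epsilon\in(0,1]$ and every sequence of examples, the expected number of mistakes of our algorithm is at most
$$(1+\epsilon)\,(\text{mistakes of the best path expert})+(lp)^{O(1/\sqrt\epsilon)}.$$
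No assumption is made about the experts. Unless NP = RP, no efficient rule that samples a path expert, as $\mathcal H_{\rm Rand}$ does, has such a guarantee. Our algorithm uses a vote of higher order instead. Marginals on a few positions cannot determine the probabilities of entire outputs. We show that they do give upper bounds on these probabilities which, after a small deduction, sum to at most one.

Several ingredients come from earlier work. Semidefinite relaxations have been used to bypass off-line hardness in on-line problems where each round involves two variables (Hazan et al., 2012; Christiano, 2014), and hierarchies of relaxations were studied by Rakhlin & Sridharan (2015). Here a round may involve all $l$ variables. The Christoffel function, its role as a bound on the atoms of a measure, and the Christoffel–Darboux formula are classical (see Simon, 2008). The square root in our exponent was suggested by quantum algorithms that identify one of $m$ strings with $O(\sqrt m)$ queries (Ambainis et al., 2004; Kothari, 2014). Those algorithms offer another route to our packing inequality, though the proof given here is direct. Our lower bound for votes is a dual form of the approximate-degree argument of Nisan & Szegedy (1994), in the spirit of Bogdanov et al. (2016).

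Section 2 describes the scenario. Section 3 proves the packing inequality and determines the optimal factor for votes of each order. Section 4 presents the on-line algorithm and its conversion to batch. Section 5 gives the hardness results.

## 2. Learning scenario

Outputs are tuples $\mathbf y=(y^1,\dots,y^l)$. The learner has black-box access to $p\ge2$ experts, with predictions $h_j(\mathbf x)=(h_j^1(\mathbf x),\dots,h_j^l(\mathbf x))$. A path expert is an element $\mathsf h=(j_1,\dots,j_l)$ of $\mathsf H=\{1,\dots,p\}^l$, and predicts $\mathsf h(\mathbf x)=(h^1_{j_1}(\mathbf x),\dots,h^l_{j_l}(\mathbf x))$. The loss is $L(\mathbf y,\mathbf y')=\mathbf 1_{\mathbf y\ne\mathbf y'}$.

At each round $t=1,\dots,T$, the learner receives $\mathbf x_t$, makes a randomized prediction $\widehat{\mathbf y}_t$, and observes $\mathbf y_t$. We say that it has *ratio* $\rho$ with *overhead* $B$ if, for every sequence,
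$$\sum_{t=1}^T\Pr[\widehat{\mathbf y}_t\neq\mathbf y_t]\le\rho M^*+B,\qquad\text{where } M^*=\min_{\mathsf h\in\mathsf H}\sum_{t=1}^TL(\mathsf h(\mathbf x_t),\mathbf y_t).$$

Training with the Hamming loss can be very poor for $L$. Let input $0$ have probability $2/(l+2)$, and let each of the inputs $1,\dots,l$ have probability $1/(l+2)$. Suppose that $h_1$ errs only at position $k$ of input $k$, for each $k\geq1$, and that $h_2$ errs only on input $0$, at every position. Then $h_1$ is the better expert at every position, but its exact-match error is $l/2$ times that of $h_2$.

A simple modification gives a constant ratio. Run deterministic weighted majority at each position and, after a mistake, update just one of the positions that were wrong. The positions are then updated on disjoint sets of rounds. Summing the bounds of Littlestone & Warmuth (1994) over these sets gives ratio $2+\epsilon$ with overhead $O(l\log p/\epsilon)$. Our objective is to go below 2.

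A real function on a finite product set has *degree* at most $d$ if it is a sum of functions that each depend on at most $d$ coordinates. We write $P_d$ for the space of such functions, and $(a)_+=\max(a,0)$.

## 3. Voting approach

Throughout this section, $\mathcal Y$ is a finite product set and $d\ge1$ is an integer.

### 3.1. Christoffel function

A *pseudo-expectation of order* $2d$ is a linear functional $\widetilde{\mathbb E}$ on $P_{2d}$ such that $\widetilde{\mathbb E}[1]=1$ and $\widetilde{\mathbb E}[f^2]\ge0$ for all $f\in P_d$. Its *Christoffel function* is
$$\Lambda(\mathbf y)=\inf\{\widetilde{\mathbb E}[f^2]: f\in P_d,\ f(\mathbf y)=1\}\in[0,1].\tag{1}$$
If $\widetilde{\mathbb E}$ is the expectation under a distribution $\nu$, then $\Lambda(\mathbf y)\ge\nu(\mathbf y)$, and $\Lambda$ depends only on the marginals of $\nu$ on at most $2d$ positions.

We call $\widetilde{\mathbb E}$ *definite* if $\langle f,g\rangle=\widetilde{\mathbb E}[fg]$ is an inner product on $P_d$. In that case, let $K_{\mathbf y}\in P_d$ be defined by $\langle K_{\mathbf y},f\rangle=f(\mathbf y)$ for all $f\in P_d$. By the Cauchy–Schwarz inequality, the infimum in (1) is attained and equals $1/\|K_{\mathbf y}\|^2$. For $u\in P_d$, let $u_{\le s}$ be the orthogonal projection of $u$ on $P_s$, and let $u_s=u_{\le s}-u_{\le s-1}$, with $u_{\le-1}=0$.

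### 3.2. Packing inequality

We would like to predict each $\mathbf y$ with probability close to $\Lambda(\mathbf y)$. The sum of these values can be exponential in $l$. We will show that the excess disappears once each value is reduced by $O(1/d^2)$. The first step is a form of the Christoffel–Darboux formula.

**Lemma 1.** *Let $\widetilde{\mathbb E}$ be definite, and let $\psi\colon\mathcal Y\to\{-1,1\}$ depend on a single coordinate. Let $u$ be a linear combination of functions $K_{\mathbf y}$ with $\psi(\mathbf y)=1$, and $v$ a linear combination of functions $K_{\mathbf y}$ with $\psi(\mathbf y)=-1$. Then, for $0\le s<d$,*
$$2\,|\langle u_{\le s},v_{\le s}\rangle|\le\|u_{s+1}\|\,\|v_s\|+\|u_s\|\,\|v_{s+1}\|.$$

*Proof.* For $f\in P_{d-1}$, we have $\langle u,\psi f\rangle=\langle u,f\rangle$, $\langle v,\psi f\rangle=-\langle v,f\rangle$ and $\|\psi f\|=\|f\|$. Multiplication by $\psi$ raises the degree by at most one. Therefore,
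$$2\langle u_{\le s},v_{\le s}\rangle=\langle u,v_{\le s}\rangle+\langle v,u_{\le s}\rangle=\langle u_{\le s+1},\psi v_{\le s}\rangle-\langle v_{\le s+1},\psi u_{\le s}\rangle.$$
The terms $\langle u_{\le s},\psi v_{\le s}\rangle$ and $\langle v_{\le s},\psi u_{\le s}\rangle$ both equal $\widetilde{\mathbb E}[\psi u_{\le s}v_{\le s}]$ and cancel. The functions $\psi v_{\le s-1}$ and $\psi u_{\le s-1}$ lie in $P_s$, so they are orthogonal to $u_{s+1}$ and $v_{s+1}$. What remains is $\langle u_{s+1},\psi v_s\rangle-\langle v_{s+1},\psi u_s\rangle$, and the Cauchy–Schwarz inequality concludes the proof. □

**Proposition 2.** *For any pseudo-expectation of order $2d$ and any distinct $\mathbf y_1,\dots,\mathbf y_m\in\mathcal Y$, the sum $\Gamma=\sum_{i=1}^m\Lambda(\mathbf y_i)$ satisfies*
$$\Gamma\Big(1-\frac{800\,m}{d^2}\Big)\le1.$$

*Proof.* Mixing $\widetilde{\mathbb E}$ with the uniform expectation, with weight $\xi>0$ on the latter, makes it definite. By (1), the resulting Christoffel function tends to $\Lambda$ as $\xi\to0$. We may therefore assume that $\widetilde{\mathbb E}$ is definite.

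*Two norms.* Let $\alpha=\pi/(2d+4)$. For $0\le s\le d$, let $c_s=\cos((s+1)\alpha)$ and $\sigma_s=\sin((s+1)\alpha)$. Define
$$\|u\|_c^2=\sum_{s=0}^dc_s^2\|u_s\|^2,\qquad\|u\|_\sigma^2=\sum_{s=0}^d\sigma_s^2\|u_s\|^2,$$
so that $\|u\|_c^2+\|u\|_\sigma^2=\|u\|^2$. For $s<d$, we have $\sigma_{s+1}\le2\sigma_s$. Since $c_s=\sigma_{d-s}$, we also have $c_s\le2c_{s+1}$ and $c_d\le\alpha$. The mean value theorem gives $c_s-c_{s+1}\le\alpha\sigma_{s+1}$. Thus,
$$0\le c_s^2-c_{s+1}^2\le2\alpha\,\sigma_{s+1}c_s\le8\alpha\,\sigma_sc_{s+1}.\tag{2}$$

Let $u,v$ be as in Lemma 1. Summation by parts gives
$$\sum_{s=0}^dc_s^2\langle u_s,v_s\rangle=\sum_{s=0}^{d-1}(c_s^2-c_{s+1}^2)\langle u_{\le s},v_{\le s}\rangle+c_d^2\langle u,v\rangle.$$
Apply Lemma 1, using the first upper bound in (2) for the terms $\|u_{s+1}\|\|v_s\|$ and the second for the terms $\|u_s\|\|v_{s+1}\|$. By the Cauchy–Schwarz inequality,
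$$\|u+v\|_c^2\le\|u\|_c^2+\|v\|_c^2+10\alpha\|u\|_\sigma\|v\|_c+2\alpha^2\|u\|\|v\|.\tag{3}$$

*A tree.* Split $\{1,\dots,m\}$ into two non-empty parts according to the sign of $\psi(\mathbf y_i)$, for some function $\psi$ of one coordinate. Continue recursively until all parts are singletons, which is possible because the points are distinct. Let $\gamma_i=\Lambda(\mathbf y_i)$, and for each node $A$ of this tree let
$$\gamma(A)=\sum_{i\in A}\gamma_i,\qquad U^A=\sum_{i\in A}\gamma_iK_{\mathbf y_i}.$$
At a leaf, $\|U^{\{i\}}\|^2=\gamma_i$. Writing $t_i=\|U^{\{i\}}\|_\sigma$, we thus have $\|U^{\{i\}}\|_c^2=\gamma_i-t_i^2$.

Let $\theta$ be the maximum of $\|U^A\|_c^2/\gamma(A)$ over all nodes, and fix a node $A$ attaining it. For each internal node $D$ of the subtree rooted at $A$, name its children $D'$ and $D''$ so that $\gamma(D')\le\gamma(D)/2$. We apply (3) with $u=U^{D'}$ and $v=U^{D''}$, replacing $\psi$ by $-\psi$ if needed, and sum over $D$.

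For the third term of (3), we have
$$\|U^{D'}\|_\sigma\|U^{D''}\|_c\le\sqrt{\theta\gamma(D)}\sum_{i\in D'}t_i.$$
For a fixed $i$, the masses $\gamma(D)$ of the successive nodes with $i\in D'$ decrease at least by half each time. Their square roots therefore sum to at most $\sqrt{\gamma(A)}/(1-2^{-1/2})\le3.5\sqrt{\gamma(A)}$.

For the last term of (3), each pair of indices is separated at exactly one node. By the triangle inequality,
$$\sum_D2\|U^{D'}\|\|U^{D''}\|\le\Big(\sum_{i\in A}\sqrt{\gamma_i}\Big)^2\le m\gamma(A).$$
Combining these bounds and using $bt-t^2\le b^2/4$ yields
$$\begin{aligned}\theta\gamma(A)&\le\sum_{i\in A}\Big(\gamma_i-t_i^2+35\alpha\sqrt{\theta\gamma(A)}\;t_i\Big)+\alpha^2m\gamma(A)\\&\le\gamma(A)\big(1+307\alpha^2m\theta+\alpha^2m\big).\end{aligned}\tag{4}$$

*The root.* Since $\langle K_{\mathbf y},1\rangle=1$ and $\|1\|=1$, the component of degree zero of $U^{\{1,\dots,m\}}$ is the constant $\Gamma$. Hence $\theta\ge c_0^2\Gamma\ge(1-\alpha^2)\Gamma$.

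Note that $309\alpha^2\le800/d^2$. We may thus assume that $309\alpha^2m<1$ and $\Gamma>1$, since the claim is otherwise immediate. Then (4) gives
$$\Gamma(1-308\alpha^2m)\le\theta(1-307\alpha^2m)\le1+\alpha^2m\le1+\alpha^2m\Gamma.$$
It follows that $\Gamma(1-309\alpha^2m)\le1$. □

**Theorem 3.** *Let $\kappa_d=4800/d^2$. For any pseudo-expectation of order $2d$ on any finite product set $\mathcal Y$,*
$$\sum_{\mathbf y\in\mathcal Y}\big(\Lambda(\mathbf y)-\kappa_d\big)_+\le1.$$

*Proof.* Consider any $m$ points with $\Lambda>\kappa_d$, and let $\Gamma$ be the sum of their values. Then $800m/d^2\le\Gamma/6$. By Proposition 2, $\Gamma\le3$ therefore implies $\Gamma\le2$. Each value is at most one, so adding the points one at a time shows that $\Gamma\le2$ for the set of all points with $\Lambda>\kappa_d$. For this set, Proposition 2 gives $\Gamma\le1+1600m/d^2\le1+m\kappa_d$. □

### 3.3. Votes of higher order

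For $0<\tau\le1/12$, let $\varphi_\tau\colon[0,1]\to[0,1]$ be the continuous function equal to $0$ on $[0,4\tau]$, equal to $1$ on $[1-2\tau,1]$, and affine in between.

**Lemma 4.** *Let $\kappa_d\le\tau\le1/12$. Then at most $1/(3\tau)$ points satisfy $\Lambda(\mathbf y)>4\tau$, and there is a distribution $q$ on $\mathcal Y$ with $q(\mathbf y)\ge\varphi_\tau(\Lambda(\mathbf y))$ for all $\mathbf y$. Any such distribution satisfies*
$$1-q(\mathbf y)\le(1+12\tau)\big(1-2\tau-\Lambda(\mathbf y)\big)_+.\tag{5}$$

*Proof.* Suppose that $m$ points have $\Lambda>4\tau$. By Theorem 3, $\sum_{\mathbf y}(\Lambda(\mathbf y)-4\tau)_+\le1-3m\tau$, so $m\le1/(3\tau)$. If $m\ge2$, this sum is at most $1-6\tau$, and hence $\sum_{\mathbf y}\varphi_\tau(\Lambda(\mathbf y))\le1$. If $m\le1$, the same conclusion follows from $\varphi_\tau\le1$. Finally, $1-\varphi_\tau(s)\le(1-2\tau-s)_+/(1-6\tau)$, and $1/(1-6\tau)\le1+12\tau$. □

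We call such a distribution $q$ a *Christoffel vote*. The next result shows that its guarantee is optimal up to a constant in the excess over one.

A *vote of order* $r$ maps each distribution $\nu$ on a finite product set to a distribution $q_\nu$ on that set, using only the marginals of $\nu$ on at most $r$ positions. For example, $\mathcal H_{\rm MVote}$ is a vote of order one applied to the output distribution of $\mathcal H_{\rm Rand}$. Let $\rho_r$ be the infimum of the numbers $\rho$ for which some vote of order $r$ satisfies
$$1-q_\nu(\mathbf y)\le\rho\,(1-\nu(\mathbf y))\quad\text{for all product sets, all }\nu\text{ and all }\mathbf y.\tag{6}$$
Thus $\rho_r$ is the factor lost in exact-match error by voting instead of sampling from $\nu$.

**Theorem 5.** *We have $\rho_1=2$ and, for all $r\ge1$,*
$$1+\frac1{6r^2}\le\rho_r\le1+\Big(\frac{720}r\Big)^2.$$

*Proof.* If the position-wise plurality vote differs from $\mathbf y$, then some $y^k$ has marginal probability at most $1/2$, so $\nu(\mathbf y)\le1/2$. This gives $\rho_r\le2$ for all $r$. On $\{0,1\}^l$, the distributions that are uniform on a string and its complement all have the same marginals of order one. Their common vote gives some string probability at most $2^{-l}$. Hence $\rho_1\ge2(1-2^{-l})$ for every $l$.

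The upper bound is now clear for $r\le720$. For larger $r$, apply Lemma 4 with $d=\lfloor r/2\rfloor\ge r/3$ and $\tau=\kappa_d$, and use $\Lambda\ge\nu$.

For the lower bound, recall Markov's inequality for polynomials: if $P$ has degree at most $r$, then $|P'(0)|\le2r^2\max_{[0,1]}|P|$. By the Hahn–Banach and Riesz representation theorems, there is a signed measure $a_+-a_-$ on $[0,1]$, of total variation at most $2r^2$, that integrates each such $P$ to $P'(0)$. Taking $P=1$ shows that its positive and negative parts $a_+$ and $a_-$ have a common mass $A\le r^2$.

Let $l=3r^2$, and let $\beta_s$ be the product Bernoulli distribution with parameter $s$ on $\{0,1\}^l$. For $f\in P_r$, the function $P(s)=\mathbb E_{\beta_s}[f]$ is a polynomial of degree at most $r$, with $P'(0)=\sum_kf(\mathbf e_k)-lf(\mathbf 0)$. Consequently, the distributions
$$\nu_0=\frac{l\,\delta_{\mathbf 0}+\int\beta_s\,da_+(s)}{l+A},\qquad\nu_1=\frac{\sum_k\delta_{\mathbf e_k}+\int\beta_s\,da_-(s)}{l+A}$$
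have the same marginals of order $r$ and receive the same vote. They also satisfy
$$\nu_0(\mathbf 0)+\sum_k\nu_1(\mathbf e_k)\ge\frac{2l}{l+A}\ge\frac32.$$
Summing (6) over the pair $(\nu_0,\mathbf 0)$ and the $l$ pairs $(\nu_1,\mathbf e_k)$ gives $l\le\rho\,(l-1/2)$. Thus $\rho\ge1+1/(2l)$. □

## 4. On-line learning approach

Lemma 4 does not require the marginals to come from an actual distribution. This lets us replace a distribution over $p^l$ path experts by a pseudo-expectation, which can be learned efficiently.

### 4.1. On-line algorithm

Let $\mathcal F$ be the space of functions of degree at most $2d$ on $\mathsf H$, and let $\mathbb E_{\mathsf H}$ denote the uniform average over $\mathsf H$. The dimension of $\mathcal F$ is
$$N=\sum_{s\le2d}\binom ls(p-1)^s\le(lp)^{2d}.$$
The algorithm maintains a function $\mu\in\mathcal F$ with $\mathbb E_{\mathsf H}[\mu]=1$. It plays the role of a density but may take negative values. Before each prediction, the algorithm enforces
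$$\mathbb E_{\mathsf H}[\mu f^2]\ge\tfrac\tau2\,\mathbb E_{\mathsf H}[f^2]\quad\text{for all }f\text{ of degree at most }d\text{ on }\mathsf H.\tag{7}$$

For an input $\mathbf x$, let $\mathcal Y(\mathbf x)=\prod_k\{h_1^k(\mathbf x),\dots,h_p^k(\mathbf x)\}$. The map $\mathsf h\mapsto\mathsf h(\mathbf x)$ is onto $\mathcal Y(\mathbf x)$. It acts coordinate by coordinate, so composition with it does not increase the degree. Under (7), the functional
$$g\mapsto\mathbb E_{\mathsf H}\big[\mu(\mathsf h)\,g(\mathsf h(\mathbf x))\big]$$
is therefore a definite pseudo-expectation of order $2d$ on $\mathcal Y(\mathbf x)$. We denote its Christoffel function by $\Lambda_{\mu,\mathbf x}$, and extend it by zero outside $\mathcal Y(\mathbf x)$. Inequality (5) remains valid at those points.

The updates are on-line gradient steps (Zinkevich, 2003). Condition (7) is restored by steps along violated constraints, as in Garber & Kretzu (2022).

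> **Algorithm 1** CVote algorithm.
>
> **Inputs:** experts $h_1,\dots,h_p$; parameter $\epsilon\in(0,1]$.
>
> Set $\tau\leftarrow\epsilon/12$, $\ d\leftarrow\lceil240/\sqrt\epsilon\rceil$, $\ \eta\leftarrow\tau^3/(8N)$, $\ \mu\leftarrow1$.
>
> Let STEP$(f)$ denote the update $\mu\leftarrow\mu+\eta\,(f^2-\mathbb E_{\mathsf H}[f^2])$.
>
> **for** $t=1$ **to** $T$ **do**
>
> 1. While some $f$ violates (7), scale it so that $2\le\mathbb E_{\mathsf H}[f^2]\le2/\tau$ and apply STEP$(f)$.
> 2. Set $\mu_t\leftarrow\mu$, receive $\mathbf x_t$, and let $\Lambda_t=\Lambda_{\mu_t,\mathbf x_t}$.
> 3. Predict each $\mathbf y$ with probability $\varphi_\tau(\Lambda_t(\mathbf y))$, giving any remaining probability to $h_1(\mathbf x_t)$.
> 4. Receive $\mathbf y_t$. If $\mathbf y_t\in\mathcal Y(\mathbf x_t)$ and $\Lambda_t(\mathbf y_t)<1-2\tau$, let $f_t$ attain the infimum defining $\Lambda_t(\mathbf y_t)$ and apply STEP$(\mathsf h\mapsto f_t(\mathsf h(\mathbf x_t)))$.
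>
> **end for**

Since $\kappa_d\le\tau\le1/12$, line 3 defines a distribution by Lemma 4.

**Theorem 6.** *For any $\epsilon\in(0,1]$ and any sequence of examples, CVote satisfies*
$$\sum_{t=1}^T\Pr[\widehat{\mathbf y}_t\ne\mathbf y_t]\le(1+\epsilon)M^*+B_\epsilon,\qquad B_\epsilon=\frac{8N^2}{\tau^3}=(lp)^{O(1/\sqrt\epsilon)}.$$
*It can be implemented with $T\,(lp)^{O(1/\sqrt\epsilon)}$ arithmetic operations in total.*

*Proof.* For $\mathsf h\in\mathsf H$, define $k_{\mathsf h}\in\mathcal F$ by $\mathbb E_{\mathsf H}[k_{\mathsf h}g]=g(\mathsf h)$ for all $g\in\mathcal F$. By symmetry, $\mathbb E_{\mathsf H}[k_{\mathsf h}^2]$ is the same for every $\mathsf h$. Expanding in an orthonormal basis of $\mathcal F$ and averaging over $\mathsf h$ shows that it equals $N$. Thus every $f\in\mathcal F$ satisfies $\max f^2\le N\,\mathbb E_{\mathsf H}[f^2]$.

Let $\mathsf h^*$ attain $M^*$, and let $L_t^*=L(\mathsf h^*(\mathbf x_t),\mathbf y_t)$. Define
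$$\mu^*=(1-\tau)k_{\mathsf h^*}+\tau,\qquad\Phi=\mathbb E_{\mathsf H}[(\mu-\mu^*)^2].$$
Initially, $\Phi=(1-\tau)^2(N-1)\le N$. For $f$ of degree at most $d$,
$$\mathbb E_{\mathsf H}[\mu^*f^2]=(1-\tau)f(\mathsf h^*)^2+\tau\,\mathbb E_{\mathsf H}[f^2].\tag{8}$$

*One step.* Every function $f$ passed to STEP satisfies $\mathbb E_{\mathsf H}[f^2]\le2/\tau$. In line 1, this holds by the scaling. In line 4, it follows from (7) and $\mathbb E_{\mathsf H}[\mu f^2]=\Lambda_t(\mathbf y_t)\le1$. Hence $\mathbb E_{\mathsf H}[f^4]\le4N/\tau^2$. Since $\mu-\mu^*$ has mean zero, a step changes $\Phi$ by
$$\Delta\Phi\le-2\eta\,\mathbb E_{\mathsf H}[(\mu^*-\mu)f^2]+\frac{\eta\tau}2\le-2\eta\Big(\mathbb E_{\mathsf H}[(\mu^*-\mu)f^2]-\frac\tau2\Big).\tag{9}$$

In line 1, (8) gives $\mathbb E_{\mathsf H}[(\mu^*-\mu)f^2]\ge\frac\tau2\mathbb E_{\mathsf H}[f^2]\ge\tau$, so $\Delta\Phi\le-\eta\tau$. In particular, the loop terminates.

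In line 4, $f(\mathsf h^*)=1$ whenever $L_t^*=0$, so (8) gives $\mathbb E_{\mathsf H}[\mu^*f^2]\ge1-\tau-L_t^*$. Writing $z_t=(1-2\tau-\Lambda_t(\mathbf y_t))_+$, we obtain
$$\Delta\Phi\le-2\eta\,(z_t-L_t^*).$$
This also holds when line 4 makes no update, because then either $z_t=0$, or $\mathbf y_t\notin\mathcal Y(\mathbf x_t)$ and $L_t^*=1$.

*Mistakes.* Let $S$ be the total number of steps made in line 1. Summing the changes in $\Phi$ and using $\Phi\ge0$ gives
$$\sum_{t=1}^Tz_t+\frac{\tau S}2\le M^*+\frac N{2\eta}=M^*+\frac{4N^2}{\tau^3}.\tag{10}$$
By (5), $\Pr[\widehat{\mathbf y}_t\ne\mathbf y_t]\le(1+\epsilon)z_t$, which proves the mistake bound.

*Running time.* Inequality (10) bounds $S$ by $T(lp)^{O(d)}$. Represent each function by its coefficients on products of coordinate indicators. Testing (7), and finding a violation if there is one, is a positive semidefiniteness test for a matrix of size at most $N$. Evaluating (1) at one point requires solving a linear system of size at most $N$. Both tasks can be done by Gaussian elimination.

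It remains to list the outputs with $\Lambda_t>4\tau$. We extend prefixes, in the manner of Kushilevitz & Mansour (1993). Let $\Lambda^{(k)}$ be the Christoffel function of the pseudo-expectation restricted to functions of the first $k$ positions. By (1), extending a prefix cannot increase its value. By Lemma 4, at most $1/(3\tau)$ prefixes of each length have a value above $4\tau$. It thus suffices to keep these prefixes and try their at most $p$ extensions. This finds the list with $O(lp/\tau)$ evaluations. □

The second inequality in (9) has slack $\eta\tau/2$. Since $\Phi\le N+T$ throughout, this slack absorbs a perturbation of $\mu$ after each step whose norm is inverse polynomial in $N$, $T$ and $1/\tau$. The coefficients of $\mu$ can therefore be rounded, keeping its mean equal to one. For fixed rational $\epsilon$, the algorithm is thus also polynomial in bit complexity.

### 4.2. Batch learning guarantees

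Suppose that the examples are drawn i.i.d. from a distribution $\mathcal D$. Let $\mathcal H_{\rm CVote}$ be the rule that draws $t$ uniformly from $\{1,\dots,T\}$ and predicts on a new input as in line 3, using $\mu_t$.

**Theorem 7.** *For any $\delta\in(0,1)$, with probability at least $1-\delta$ over the sample,*
$$\mathbb E[L(\mathcal H_{\rm CVote}(\mathbf x),\mathbf y)]\le(1+\epsilon)\min_{\mathsf h\in\mathsf H}\mathbb E[L(\mathsf h(\mathbf x),\mathbf y)]+\frac{B_\epsilon}T+3\sqrt{\frac{\log(2/\delta)}{2T}}.$$

*Proof.* Let $e_t\in[0,1]$ be the probability of a mistake at round $t$, given the sample, and let $\Delta=\sqrt{\log(2/\delta)/(2T)}$. The function $\mu_t$ is determined by the first $t-1$ examples. The expectation of $e_t$ given these examples is therefore the risk of the rule based on $\mu_t$.

By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, the risk of $\mathcal H_{\rm CVote}$ is at most $\frac1T\sum_te_t+\Delta$. By Hoeffding's inequality applied to a path expert of least risk, with probability at least $1-\delta/2$, $M^*/T$ exceeds that risk by at most $\Delta$. Theorem 6 and the union bound complete the proof. □

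## 5. Hardness results

We now show that neither the use of votes nor the factor $1+\epsilon$ can be avoided. The proofs are given in the appendices. We call an overhead *sublinear* if it is at most $\mathrm{poly}(l)\,T^{1-a}$ for some constant $a>0$. We call an algorithm *proper* if it follows, at each round, a path expert drawn before it sees the input.

**Proposition 8.** *Fix $p\ge3$ and $\rho<p-1$. Unless NP = RP, no proper polynomial-time algorithm has ratio $\rho$ with sublinear overhead.*

The next result covers all algorithms. It relies on the following assumption about sparse noisy parities, a version of conjectures going back to Feige (2002) and Alekhnovich (2003).

*Sparse parity assumption.* There is a constant $c>0$ such that, for every sufficiently large fixed $k$, no randomized polynomial-time algorithm distinguishes the following two cases with advantage bounded away from zero as $n\to\infty$. The algorithm receives $\lfloor n^{ck}\rfloor$ pairs $(S,b)$, where the sets $S$ are independent uniform $k$-subsets of $\{1,\dots,n\}$. In the first case, the bits $b$ are independent and uniform. In the second, $b$ is the parity of $|S\cap W|$ for one uniformly random hidden set $W$, flipped independently with probability $1/4$.

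**Proposition 9.** *Under the sparse parity assumption, the following hold already for $p=2$. No polynomial-time algorithm has ratio $1$ with sublinear overhead. Moreover, for some $c'>0$ and every sufficiently small fixed $\epsilon>0$, none has ratio $1+\epsilon$ with overhead $l^{c'\log(1/\epsilon)}$.*

This leaves a gap between the exponents $\log(1/\epsilon)$ and $\epsilon^{-1/2}$. By Theorem 5, a better voting rule alone cannot reduce the latter. A substantial improvement by any method would also have consequences for a well-studied problem.

**Proposition 10.** *Let $a>0$. Suppose that, for $p=2$ and uniformly in $\epsilon$, ratio $1+\epsilon$ is attainable with overhead and amortized time per round $l^{O(\epsilon^{-a})}$. Let $\lambda=1/(8\lceil\log_2n\rceil+16)$. Consider any distribution on $\{0,1\}^n\times\{0,1\}$ with balanced labels on which some monotone disjunction has error at most $\lambda/8$. Then a randomized classifier with expected accuracy at least $1/2+\lambda/8$ can be learned in expected time $\exp(\widetilde O(n^a))$.*

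The best published running time that we know for this task is $\exp(\widetilde O(n^{1/3}))$ (Diakonikolas et al., 2025).

## 6. Conclusion

We showed that an efficient ensemble can match the exact-match error of the best path expert up to any fixed factor above one, although a comparably good path expert cannot be found efficiently unless NP = RP. The factor 2 of position-wise voting is the first term of a sequence of optimal factors $1+\Theta(1/r^2)$, and factors of this order can be attained on-line.

These results concern what is possible in polynomial time. We have not optimized the constants, which are too large for direct use, and we report no experiments. The optimal dependence of the exponent on $\epsilon$ for arbitrary algorithms remains open.

## A. Proof of Proposition 8

Dinur et al. (2005) proved that, for every $p\ge3$, minimum vertex cover in $p$-uniform hypergraphs is NP-hard to approximate within any constant factor below $p-1$.

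Take such a hypergraph with $n$ vertices, $l$ edges and minimum cover size $v\ge1$. The inputs are the vertices, the positions are the edges, and the target is always $\mathbf 0$. Let $h_j^k(\mathbf x)=1$ if $\mathbf x$ is the $j$th vertex of edge $k$, and $h_j^k(\mathbf x)=0$ otherwise. The set $C(\mathsf h)$ of inputs on which $\mathsf h$ errs consists of one chosen vertex from each edge. It is thus a cover, and every cover contains a set of this form.

Run a proper algorithm with ratio $\rho$ and overhead $B$ on $T$ independent uniform vertices. Its choice $\mathsf h_t$ is independent of $\mathbf x_t$, and $\mathbb E[M^*]\le Tv/n$. Hence
$$\mathbb E\Big[\min_t|C(\mathsf h_t)|\Big]\le\frac1T\sum_t\mathbb E\big[|C(\mathsf h_t)|\big]\le\rho v+\frac{nB}T.$$
Fix $\rho<\rho'<\rho''<p-1$. For a polynomially large $T$, the right-hand side is at most $\rho'v$. With probability at least $1-\rho'/\rho''$, we therefore find a cover of size at most $\rho''v$. Repeating the procedure gives a randomized $\rho''$-approximation algorithm, which implies NP = RP. □

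## B. Proof of Proposition 9

The reduction follows the usual route from random constraint problems to improper learning (see Daniely, 2016).

Let $l=n$ and identify binary outputs with subsets of $\{1,\dots,n\}$. On input $S$, let $h_1(S)=\emptyset$ and $h_2(S)=S$. The path experts are then exactly the maps $S\mapsto S\cap W$. Convert each of the $T=\lfloor n^{ck}\rfloor$ pairs $(S,b)$ into an example whose target is a uniformly random subset of $S$ with size congruent to $b$ modulo 2.

If the bits are uniform, then the target is uniform among the subsets of $S$, given $S$ and the past. Each prediction is thus correct with probability at most $2^{-k}$.

In the other case, the path expert defined by $W$ is correct with probability $\frac34\,2^{1-k}=\frac32\,2^{-k}$. For an algorithm with ratio $1+\epsilon$ and overhead $B$, the expected fraction of correct predictions is then at least $\frac32\,2^{-k}-\epsilon-B/T$.

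Accept if the prediction at a uniformly random round is correct. If $\epsilon\le2^{-k-2}$ and $B=o(T)$, this test has advantage at least $2^{-k-2}-o(1)$, contradicting the assumption. For the first claim, take $\epsilon=0$ and $k$ large enough that $\mathrm{poly}(l)\,T^{-a}\to0$. For the second, take $k=\lfloor\log_2(1/\epsilon)\rfloor-2$ and $c'$ small enough that $B\le l^{ck/2}$. □

## C. Proof of Proposition 10

We use the experts of Appendix B and isolation by subsampling (Valiant & Vazirani, 1986). Let $W$ be the set of variables of the given disjunction. Its error conditional on either label is at most $\lambda/4$. Let $J=\lceil\log_2n\rceil+2$, so that $\lambda=1/(8J)$.

Generate an example as follows. Draw the target $\mathbf y$ uniformly from $\{\emptyset,\{1\},\dots,\{n\}\}$, and set $b=\mathbf 1_{\mathbf y\ne\emptyset}$. Draw a point from the given distribution conditional on the label $b$, and draw $j$ uniformly from $\{1,\dots,J\}$. Form the input $S$ by keeping each non-zero coordinate of the point independently with probability $2^{-j}$.

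Suppose that the point has $s\ge1$ non-zero coordinates in $W$. For the value of $j$ with $2s\le2^j<4s$, exactly one of them is kept with probability $s2^{-j}(1-2^{-j})^{s-1}\ge1/8$. Since $S$ depends on $\mathbf y$ only through $b$, the path expert defined by $W$ is correct with probability
$$\frac{\Pr[S\cap W=\emptyset\mid b=0]+\Pr[|S\cap W|=1\mid b=1]}{n+1}\ge\frac{(1-\lambda/4)(1+\lambda)}{n+1}\ge\frac{1+\lambda/2}{n+1}.$$

Take $\epsilon=\lambda/(8(n+1))$, and let $B\geq1$ bound the overhead of the assumed algorithm. Run it on $T=\lceil B/\epsilon\rceil$ examples, and keep the prediction rule of a uniformly random round. This takes expected time $\exp(\widetilde O(n^a))$. On a fresh example, the rule is correct with expected probability at least
$$\frac{1+\lambda/2}{n+1}-2\epsilon=\frac{1+\lambda/4}{n+1}.$$
On the other hand, any rule $\widehat{\mathbf y}(S)$ is correct with probability at most
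$$\frac{\Pr[\widehat{\mathbf y}=\emptyset\mid b=0]+\Pr[\widehat{\mathbf y}\ne\emptyset\mid b=1]}{n+1}.$$
The numerator is twice the accuracy of the classifier that subsamples its input as above and returns $\mathbf 1_{\widehat{\mathbf y}\ne\emptyset}$. The expected accuracy of this classifier is therefore at least $1/2+\lambda/8$. □
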